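\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem}
\usepackage[title]{appendix}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cas}{\operatorname{cas}}

\title{Revenue Adequate Prices for Chance-Constrained Unit Commitment with Smooth Log-Concave Forecast Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a deterministic electricity market, the Shapley--Folkman lemma bounds the money needed to price on/off decisions independently of the number of generators. Under uncertainty every outcome adds balance constraints, and that bound is lost. In this article, we recover it for a two-stage market with day-ahead unit commitment, unrestricted real-time redispatch, capped prices, and a joint chance constraint on the ability to serve the net load. We assume that the net load enters additively and has a smooth, nondegenerate, log-concave density. This covers nonsingular normal errors and some asymmetric ones. We give prices, all fixed a day ahead, under which every generator is assigned one of its most profitable commitment plans and recovers its costs in every outcome. The market administrator breaks even in expectation after a surcharge on the net load. Both the total surcharge and the loss of welfare are bounded by a constant that depends on the size of one unit, the price caps, the number of balance and line constraints, the violation tolerance, and the shape of the error distribution. The constant depends neither on the number of generators nor on the magnitude of the errors, and no such constant exists for arbitrary scenario distributions. Without the chance constraint, with non-negative prices, and with an error density of bounded logarithmic gradient, we also find the sharp factor by which ordinary real-time marginal prices must be multiplied to recover, in expectation, all costs of the efficient commitment.
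\end{abstract}

\section{Introduction}

A price system is revenue adequate when the party running the market collects at least what it pays out. It recovers costs when no producer is left with a loss. In a convex and deterministic market, marginal prices do both. Electricity markets depart from that setting in two ways. Thermal generators must be committed in advance, at a fixed cost, and the output of variable renewable energy sources (VRES) is unknown when this is done.

Each difficulty is well understood on its own. For convex markets under uncertainty, \citet{pritchard2010}, \citet{morales2012}, and \citet{corywright2018} obtain revenue adequate prices from scenario models. \citet{shi2021} obtain them from a chance-constrained optimization (CCO) model. Their prices are {\em uncertainty uniform}, meaning that they do not depend on the VRES outcome, and stakeholders need not agree on a list of scenarios. \citet{ratha2023} treat general conic markets, and \citet{hubner2026a} studies auctions for finitely many state-contingent contracts.

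For deterministic markets with commitment, the least total uplift that linear prices require is the Lagrangian duality gap \citep{gribik2007}. By the Shapley--Folkman lemma, this gap is at most of order $d$ times the size of one unit, where $d$ is the number of coupling constraints \citep{starr1969, aubin1976, bertsekas1983}. It does not grow with the number $N$ of generators. This fact underlies the large-market guarantees for convex hull pricing \citep{stevens2024} and for markup mechanisms \citep{milgrom2025}. \citet{hubner2026b} refines it for random populations of bidders.

Much less is known when both difficulties are present. \citet{kuang2018} and \citet{dvorkin2020} price chance-constrained commitment with unit-specific commitment payments, and \citet{eldridge2023} introduce ex ante convex hull pricing. We know of no bound on the payments in such schemes that is comparable to the deterministic one. With a scenario set $\Omega$, the Shapley--Folkman lemma gives order $d|\Omega|$, which says nothing for a continuous distribution \citep[see][on duality gaps of stochastic programs]{dentcheva2004}. Independent rounding gives order $\sqrt N$ for the expected cost \citep[cf.][]{cassels1975}. The better dimension-free bound of \citet{bonnans2023} requires a coupling cost with a Lipschitz gradient, which excludes balance constraints, linear penalties, and chance constraints. \citet{shi2021} leave open the construction of revenue adequate prices with commitment decisions, with joint chance constraints, and with asymmetric errors.

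\subsection{Contributions}

We treat these three features together, in a two-stage model with capped prices in which VRES output is netted against load. Our main result, Theorem~\ref{thm:main}, shows that a bound of Shapley--Folkman type survives uncertainty when the net load has a smooth, nondegenerate, log-concave density. There are uncertainty uniform prices under which all generators recover their costs and hold most profitable commitment plans. The surcharge that balances the administrator's expected budget, and the loss of welfare, are at most
\[
(4d+10+50\kappa)\,\Delta .
\]
Here $\Delta$ is the monetary size of one unit, and $\kappa$ is a shape parameter that does not change when the errors are rescaled. The same number bounds the duality gap. For normal errors with a well-conditioned covariance, $\kappa=O(d+\log(1/\epsilon))$, where $\epsilon$ is the violation tolerance. The bound is then linear in $d$, although the market has a continuum of contingent commodities.

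The proof rests on one property of the market. Adding a unit can lower that unit's own expected marginal value only by a factor determined by its size relative to the forecast error, whatever the network and the other offers are. We obtain this from a change of variables like the one used for objective perturbation in differential privacy \citep{chaudhuri2011}; \citet{abernethy2019} use stability of this kind in online learning. We then turn the property into an extreme point statement, with a concave potential in the spirit of \citet{harvey2014} and an eigenvalue count like that of \citet{levy2017}.

The same property gives a result on the prices that markets already use (Theorem~\ref{thm:lmp}). Suppose that there is no chance constraint, that prices are non-negative, and that the logarithm of the density is $L$-Lipschitz. Then real-time marginal prices pay each efficiently committed unit of size at most $D$ at least a fraction $LD/(e^{LD}-1)$ of its expected cost, start-up cost included. This fraction is sharp.

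Section~\ref{sec:prelim} sets the notation, and Section~\ref{sec:model} adds uncertainty. Section~\ref{sec:pricing} defines the prices and proves the main result. Section~\ref{sec:case} shows on a family of networks that the result fails for general scenario distributions. Section~\ref{sec:lmp} treats marginal prices, and Section~\ref{sec:final} concludes. Appendix~\ref{sec:assumptions} verifies our assumption for specific distributions.

\section{Preliminaries: Notation and Nominal Model}
\label{sec:prelim}

Injections and loads are vectors in $\R^d$. For a DC network with $T$ periods and $k$ monitored lines, $d=T(k+1)$, and a vector lists for each period a total quantity of power and the flows it induces on those lines. We fix any norm $\|\cdot\|$ on $\R^d$, with unit ball $B$ and dual norm $\|\cdot\|_*$. Sums of sets are Minkowski sums, and $s_Q(n)=\max_{q\in Q}n\cdot q$ is the support function of $Q$. Table~\ref{tab:notation} lists the data.

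\begin{table}[!htb]
\caption{Sets and parameters of the market.}
\label{tab:notation}
\footnotesize
\centering
\begin{tabular}{lp{0.83\linewidth}}
\toprule
$\I$ & Set of generators, with $N=|\I|$\\
$\A_i$ & Finite set of commitment plans of generator $i$; $\A$ is their disjoint union\\
$Q_a$ & Nonempty compact convex set of real-time injections allowed by plan $a$\\
$c_a$ & Continuous convex cost on $Q_a$, including start-up costs, with $0\le c_a\le \overline C$\\
$D$ & Unit size: $D>0$, and $\bigcup_{a\in\A_i}Q_a$ has diameter at most $D$ for each $i$\\
$Q_0,c_0$ & Compact convex set and continuous convex cost of participant $0$, with $0\in Q_0$ and $c_0\ge c_0(0)=0$\\
$\Pi$ & Polytope of admissible real-time prices, with nonempty interior and $0\in\Pi$\\
$V$ & Real-time price cap: $\|\nu\|_*\le V$ for all $\nu\in\Pi$\\
$U$ & Price $U\ge0$ of backstop reserve\\
\bottomrule
\end{tabular}
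\end{table}

Every $\A_i$ contains an off plan, with $Q_a=\{0\}$ and $c_a=0$. Plans can encode minimum outputs, minimum up and down times, ramp limits, and reserve awards. No bound below depends on their number. Participant $0$ holds the line capacities and any other convex resources, such as curtailment or spill with fixed limits, and its size is unrestricted. A remaining imbalance $e$ costs $\psi(e)=\max_{\nu\in\Pi}\nu\cdot e$. For example, $\Pi=[-V,V]^d$ gives the penalty $V\|e\|_1$. The monetary size of a unit is
\[
\Delta=\overline C+(V+U)D .
\]

Let $X=\{x\in\R_+^{\A}:\sum_{a\in\A_i}x_a=1\text{ for all }i\}$. A {\em commitment} is a binary point of $X$. Generator $i$ is {\em fractional} in $x$ if $0<x_a<1$ for some $a\in\A_i$. For a known net load $y$, the nominal dispatch model is
\begin{equation}
\label{eq:primal}
F(y;x)=\min_{q_0\in Q_0,\;q_a\in Q_a}\; c_0(q_0)+\sum_{a\in\A}x_ac_a(q_a)+\psi\Big(y-q_0-\sum_{a\in\A}x_aq_a\Big).
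\end{equation}
Let $h_a(\nu)=\max_{q\in Q_a}\{\nu\cdot q-c_a(q)\}$ for $a\in\A\cup\{0\}$. This profit function is convex, and its subgradients lie in $Q_a$. The minimax theorem gives
\begin{equation}
\label{eq:dual}
F(y;x)=\max_{\nu\in\Pi}\Big\{\nu\cdot y-h_0(\nu)-\sum_{a\in\A}x_ah_a(\nu)\Big\}.
\end{equation}
The net loads that can be served with no imbalance form the set $K(x)=Q_0+\sum_a x_aQ_a$.

\section{Chance-Constrained Model of a Market with Commitment}
\label{sec:model}

Let the net load, that is, load minus VRES output, be a random vector $\xi$. A day ahead, the administrator chooses a commitment $u$ and buys $t\ge0$ units of backstop reserve, which cover any imbalance in $tB$. Dispatch takes place after $\xi$ is observed and need not be affine in $\xi$. The market-clearing model is
\begin{equation}
\label{eq:CCO}
Z^*=\min_{u,\,t\ge0}\Big\{\E F(\xi;u)+Ut\;:\;\P\big(\xi\in K(u)+tB\big)\ge1-\epsilon\Big\}.
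\end{equation}
The chance constraint is joint and concerns capability. With probability $1-\epsilon$, some dispatch must meet all balance, line, and generator limits at once, up to the backstop. The price $U$ caps the price of reliability. Setting $U=0$ removes the constraint and leaves two-stage stochastic unit commitment.

For $x\in X$, let $\tau(x)$ be the least $t\ge0$ with $\P(\xi\in K(x)+tB)\ge1-\epsilon$, and put
\[
Z(x)=\E F(\xi;x)+U\tau(x),\qquad Z^c=\inf_{x\in X}Z(x).
\]
Thus $Z^c\le Z^*$ is the cost of the market in which generators are divisible.

\begin{assumption}
\label{as:main}
We have $0<\epsilon\le1/4$, and the following conditions hold.
\begin{enumerate}[label=(\roman*)]
\item The net load has a positive, continuously differentiable, log-concave density $f$ with mean $m$.
\item There are $L>0$, $\eta\in[0,\epsilon/(6d)]$, and a density $\tilde f\ge f/2$ with the same properties and the same mean, such that, with $\bar f=f+\eta\tilde f$,
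\[
\|\nabla\log\tilde f\|_*\le L,\qquad \|\nabla\log\bar f\|_*\le L .
\]
\item The number $\rho$ bounds the mean of $\|y-m\|$ under both $f$ and $\tilde f$, and $\P(\|\xi-m\|\le\rho)\ge1-\epsilon/2$.
\end{enumerate}
The {\em shape parameter} is $\kappa=L\rho$.
\end{assumption}

If $\nabla\log f$ is bounded, one takes $\tilde f=f$ and $\eta=0$. The auxiliary density is there to admit normal errors. Multiplying the forecast errors by a positive number divides $L$ and multiplies $\rho$ by that number, so $\kappa$ does not change.

\begin{remark}
\label{rem:examples}
Appendix~\ref{sec:assumptions} shows that Assumption~\ref{as:main} holds for every nonsingular normal law $\mathcal N(m,\Sigma)$, with
\[
\kappa\le12\chi\big(d+2\log(12d/\epsilon)\big),\qquad
\chi=\frac{\max_{\|v\|_2=1}\|\Sigma^{1/2}v\|}{\min_{\|v\|_2=1}\|\Sigma^{1/2}v\|}.
\]
It also holds for independent logistic or skewed hyperbolic errors.
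\end{remark}

We use three facts about a probability measure $\mu$ on $\R^d$ with log-concave density $p$ and mean $m$. Here $K$ and $K'$ are nonempty closed convex sets.
\begin{enumerate}[label=(F\arabic*)]
\item $\mu((1-\theta)K+\theta K')\ge\mu(K)^{1-\theta}\mu(K')^{\theta}$ for $0\le\theta\le1$ \citep{prekopa1973}.
\item Every half-space containing $m$ has measure at least $1/e$ \citep[Lemma~5.12]{lovasz2007}. Hence $\mu(K)\ge3/4$ implies $m\in K$.
\item $p(m)\ge e^{-d}\sup p$ \citep{fradelizi1997}.
\end{enumerate}

\section{Revenue Adequate Pricing Scheme}
\label{sec:pricing}

A {\em price system} is a pair $(\nu,\pi)$. The measurable map $\nu:\R^d\to\Pi$ values energy in each outcome. The non-negative measure $\pi$ on the sphere $S=\{n:\|n\|_*=1\}$ has mass at most $U$ and values the ability to move injections in each direction. Write $\pi[Q]=\int_S s_Q\,d\pi$, and define
\begin{align*}
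\lambda_a&=\E h_a(\nu(\xi))+\pi[Q_a],\qquad a\in\A\cup\{0\},\\
R(\pi)&=\inf\{\pi[K]:K\text{ compact and convex},\ \P(\xi\in K)\ge1-\epsilon\},\\
\Lambda&=\E(\nu(\xi)\cdot\xi)+R(\pi).
\end{align*}
The {\em premium} $\lambda_a$ is the value of the right to dispatch plan $a$ at its offered cost. The charge $\Lambda$ is the value of the energy and the reliability that the net load requires. We call $(\nu,\pi)$ {\em competitive} if
\begin{equation}
\label{eq:competitive}
\Lambda-\lambda_0-\sum_{i\in\I}\max_{a\in\A_i}\lambda_a=Z^c .
\end{equation}
These are the convex hull prices of \eqref{eq:CCO}.

\begin{definition}[Pricing Scheme with Commitment]
\label{def:pricing}
Fix a competitive price system. Let $\hat u$ minimize $Z$ among the commitments that give every generator a plan of largest premium. The administrator commits $\hat u$, buys the backstop $\tau(\hat u)$, dispatches by \eqref{eq:primal}, and bears the imbalance cost. Payments are as follows.
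\begin{enumerate}[label=(\roman*)]
\item A generator with plan $a$ receives $\lambda_a$ a day ahead and $c_a(q)$ for its real-time injection $q$. Participant $0$ is paid in the same way.
\item The net load pays $\Lambda+\zeta$ a day ahead, where the surcharge is $\zeta=Z(\hat u)-Z^c$.
\end{enumerate}
\end{definition}

All prices in the scheme are known before $\xi$ is, so they are uncertainty uniform. Like the reserve prices of \citet{shi2021}, the real-time prices differ between participants, but the premiums come from one common formula. There is no make-whole payment: at given prices, adding a start-up cost to $c_a$ lowers $\lambda_a$ by the same amount and leaves the total payment for that plan unchanged. For convex markets, \citet{corywright2018} study a related settlement that recovers costs in every scenario.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{as:main}, competitive price systems exist. For each of them, the scheme in Definition~\ref{def:pricing} has the following properties.
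\begin{enumerate}[label=(\roman*)]
\item Every generator, and participant $0$, recovers its costs in every outcome. At the given prices and offers, no generator earns more with another plan or dispatch.
\item The administrator's expected profit is zero.
\item The welfare loss $Z(\hat u)-Z^*$ and the duality gap $Z^*-Z^c$ are non-negative, and their sum satisfies
\[
\zeta\le(4d+10+50\kappa)\,\Delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Existence and parts (i) and (ii) are proved in Section~\ref{sec:accounts}. It is also shown there that some minimizer $x$ of $Z$ over $X$ uses only plans of largest premium. Applying Proposition~\ref{prop:round} below to this $x$ gives (iii).
\end{proof}

\begin{proposition}
\label{prop:round}
Under Assumption~\ref{as:main}, for every $x\in X$ there is a commitment $u$, using only plans with $x_a>0$, such that $Z(u)\le Z(x)+(4d+10+50\kappa)\Delta$.
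\end{proposition}

Parts (i) and (ii) follow from duality and accounting. The substance of the theorem is Proposition~\ref{prop:round}, which is proved in Sections~\ref{sec:lemma}--\ref{sec:surcharge}.

\subsection{Cost Recovery and Revenue Adequacy}
\label{sec:accounts}

Put $\mathcal L(x;\nu,\pi)=\Lambda-\lambda_0-\sum_ax_a\lambda_a$. We claim that
\begin{equation}
\label{eq:strong}
Z(x)=\max_{(\nu,\pi)}\mathcal L(x;\nu,\pi)\qquad\text{for all }x\in X.
\end{equation}
By \eqref{eq:dual}, the terms involving $\nu$ have maximum $\E F(\xi;x)$. The other terms equal $R(\pi)-\pi[K(x)]$. This is at most $U\tau(x)$, because $K(x)+\tau(x)B$ is admissible in the definition of $R$.

To see that equality is attained, define for continuous $h:S\to\R$
\[
\mathcal T(h)=\min\big\{t\ge0:\P\big(n\cdot\xi\le h(n)+t\text{ for all }n\in S\big)\ge1-\epsilon\big\}.
\]
This functional is nonincreasing, $1$-Lipschitz in the supremum norm, and convex by (F1). Also $\mathcal T(s_{K(x)})=\tau(x)$. Hence $U\mathcal T$ has a subgradient $-\pi$ at $s_{K(x)}$, where $\pi$ is a non-negative measure of mass at most $U$. For every admissible $K$,
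\[
0=U\mathcal T(s_K)\ge U\tau(x)-\pi[K]+\pi[K(x)].
\]
Taking the infimum of $\pi[K]$ proves \eqref{eq:strong}.

The price systems form a convex set, which is compact when $\nu$ has the weak topology of $L^2(f)$ and $\pi$ has the weak$^*$ topology. The function $\mathcal L$ is finite by (F2), affine in $x$, and concave and upper semicontinuous in $(\nu,\pi)$. By the minimax theorem \citep{sion1958}, it has a saddle point, with value $Z^c$. The left side of \eqref{eq:competitive} is $\min_{x\in X}\mathcal L$, so competitive systems exist, and $Z$ has a minimizer $x$. For any competitive system,
\[
Z^c\le\mathcal L(x;\nu,\pi)\le Z(x)=Z^c,
\]
so $x$ uses only plans of largest premium.

A generator with plan $a$ earns $\lambda_a$ whatever its dispatch is. Its off plan has premium zero, and $\lambda_0\ge0$ because $0\in Q_0$ and $c_0(0)=0$. This proves (i). The expected real-time payments, the expected imbalance cost, and the backstop cost add up to $Z(\hat u)$. By \eqref{eq:competitive}, the administrator's expected profit is $Z^c+\zeta-Z(\hat u)=0$, which is (ii).

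\subsection{A Shapley--Folkman Lemma with Derating}
\label{sec:lemma}

The usual extreme point argument preserves linear functions of $x$. The next lemma also controls two nonlinear ones, provided that their curvature is bounded by their slope. The price is that $x$ is derated by a fixed fraction.

\begin{lemma}
\label{lem:round}
Let $x\in X$, $\beta>0$, $\theta=\min\{1,4\beta\}$, and $x^\circ=(1-\theta)x$. Let $G_1,G_2$ be twice continuously differentiable near $[0,1]^{\A}$, with $\partial_aG_j<0$ on this cube. Suppose that for $j=1,2$ and each $w\in[0,1]^{\A}$ with $G_j(w)\le G_j(x^\circ)$, there is a matrix $M$ with
\begin{equation}
\label{eq:selfbound}
M\succeq0,\qquad M\succeq\nabla^2G_j(w),\qquad M_{aa}\le\beta|\partial_aG_j(w)|\quad\text{for all }a.
\end{equation}
Then for every linear map $\mathcal C:\R^{\A}\to\R^r$, there is $z\in X$ with at most $2r+4$ fractional generators such that $\mathcal Cz=\mathcal Cx$ and $G_j(z)\le G_j(x^\circ)$ for $j=1,2$.
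\end{lemma}

\begin{proof}
Put $b=8\beta$ and
\[
\varphi(s)=-b^{-1}\log\big(1-(1-e^{-b})s\big).
\]
Then $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi''=b(\varphi')^2$. Since $\varphi$ is convex and $\varphi'(0)=(1-e^{-b})/b\ge1-\theta$, we have $(1-\theta)s\le\varphi(s)\le s$ on $[0,1]$. Apply $\varphi$ to vectors coordinatewise. The set
\[
Y=\{z\in X:\mathcal Cz=\mathcal Cx,\ G_j(\varphi(z))\le G_j(x^\circ),\ j=1,2\}
\]
is compact and contains $x$. Let $z$ maximize $\sum_az_a^2$ over $Y$. Because $z\ge\varphi(z)$, we have $G_j(z)\le G_j(x^\circ)$.

Let $n$ be the number of fractional generators in $z$. For each of them, choose two distinct plans $a_i,a_i'$ with weights in $(0,1)$. For $p\in\R^n$, put $v(p)=\sum_ip_i(e_{a_i}-e_{a_i'})$. Fix $j$, let $w=\varphi(z)$, and take $M$ from \eqref{eq:selfbound}. Define
\begin{align*}
v_i&=\varphi'(z_{a_i})e_{a_i}-\varphi'(z_{a_i'})e_{a_i'},\\
\Gamma_i&=\varphi'(z_{a_i})^2|\partial_{a_i}G_j(w)|+\varphi'(z_{a_i'})^2|\partial_{a_i'}G_j(w)|>0 .
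\end{align*}
The matrix $\widehat M=(v_i^\top Mv_l)_{i,l}$ is positive semidefinite, and $\widehat M_{ii}\le2\beta\Gamma_i$. With $\Gamma=\operatorname{diag}(\Gamma_i)$, the chain rule gives
\begin{equation}
\label{eq:second}
\frac{d^2}{ds^2}G_j\big(\varphi(z+sv(p))\big)\Big|_{s=0}\le p^\top(\widehat M-8\beta\Gamma)p .
\end{equation}
The matrix $\Gamma^{-1/2}\widehat M\Gamma^{-1/2}$ has trace at most $2\beta n$, so at most $n/4$ of its eigenvalues reach $8\beta$. The right side of \eqref{eq:second} is therefore negative definite on a subspace of codimension at most $n/4$.

Intersect these subspaces for $j=1,2$. Require also that $\mathcal Cv(p)=0$ and that both first derivatives at $s=0$ vanish. At least $n/2-r-2$ dimensions remain. If $n>2r+4$, some $p\ne0$ meets all the conditions, and then $z\pm sv(p)\in Y$ for small $s>0$. One of these two points has a larger sum of squares than $z$, a contradiction.
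\end{proof}

\subsection{Marginal Value of Energy}
\label{sec:energy}

We now verify \eqref{eq:selfbound} for the expected dispatch cost. Let $h$ and $g_a$ be finite convex functions on $\R^d$. Suppose that $g_a\ge0$ on $\Pi$ and that the subgradients of $g_a$ have norm at most $D$. Consider
\begin{equation}
\label{eq:Phi}
\Phi(y;w)=\max_{\nu\in\Pi}\Big\{\nu\cdot y-h(\nu)-\sum_aw_ag_a(\nu)\Big\},\qquad
G_1(w)=\int\Phi(y;w)\bar f(y)\,dy .
\end{equation}

We first smooth these functions. Convolve $h$ and $g_a$ with a smooth probability kernel of radius $\delta$, and add to each $g_a$ a constant that makes it positive on $\Pi$ and tends to zero with $\delta$. The results $h^\delta,g_a^\delta$ are convex, and $\|\nabla g_a^\delta\|\le D$. Let $\omega=\sum_l\sigma_l\log\sigma_l$, where the $\sigma_l(\nu)$ are the slacks of the facets of $\Pi$. Put
\[
H_w=\delta\omega+h^\delta+\sum_aw_ag_a^\delta,\qquad
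G_1^\delta(w)=\int\max_{\nu\in\Pi}\{\nu\cdot y-H_w(\nu)\}\,\bar f(y)\,dy .
\]
The function $G_1^\delta$ is convex, and it converges to $G_1$ uniformly on the unit cube as $\delta\to0$.

For $w$ non-negative or close enough to the cube, $\nabla^2H_w$ is uniformly positive definite in the interior of $\Pi$. The infinite slope of $\omega$ at the boundary makes the maximizer $\nu_w(y)$ interior. Thus $\nabla H_w$ is a diffeomorphism from the interior of $\Pi$ onto $\R^d$, with inverse $\nu_w$. The derivative $\partial\nu_w/\partial w_a=-(\nabla^2H_w)^{-1}\nabla g_a^\delta$ is bounded and continuous, so $G_1^\delta$ is twice continuously differentiable. The envelope theorem and the substitution $y=\nabla H_w(\nu)$ give
\begin{equation}
\label{eq:change}
-\partial_aG_1^\delta(w)=\int g_a^\delta(\nu_w(y))\bar f(y)\,dy
=\int_\Pi g_a^\delta(\nu)\,\bar f(\nabla H_w(\nu))\det\nabla^2H_w(\nu)\,d\nu>0 .
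\end{equation}

Now increase $w_a$ by $s\ge0$ in the last integral. The Hessian gains a positive semidefinite term, so its determinant does not decrease. The argument of $\bar f$ moves by at most $sD$, so $\bar f$ is multiplied by at least $e^{-LDs}$. Hence
\begin{equation}
\label{eq:stable}
|\partial_aG_1^\delta(w+se_a)|\ge e^{-LDs}\,|\partial_aG_1^\delta(w)| .
\end{equation}
Differentiating at $s=0$ gives $\partial_{aa}G_1^\delta\le LD|\partial_aG_1^\delta|$. So \eqref{eq:selfbound} holds with $M=\nabla^2G_1^\delta(w)$ for every $\beta\ge LD$, uniformly in $\delta$.

\subsection{Marginal Value of Reliability}
\label{sec:reliability}

A similar argument applies to the chance constraint, with the normal to the feasible region in the place of the price. Let $K_0$ be a compact convex set with nonempty interior, and let $W_a$ be compact convex sets with $0\in W_a\subseteq DB$. For $w\ge0$, put
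\begin{equation}
\label{eq:P}
\widehat K(w)=K_0+\sum_aw_aW_a,\quad P(w)=\int_{\widehat K(w)}f,\quad\tilde P(w)=\int_{\widehat K(w)}\tilde f,\quad G_2=-P-\eta\tilde P .
\end{equation}
By (F1), $P$ and $\tilde P$ are log-concave.

For $0<\delta\le D/5$, replace each of $K_0$ and $W_a$ by a smooth convex body of positive curvature that contains it in its interior and lies within distance $\delta$ of it \citep[Section~3.4]{schneider2014}. Mark the resulting objects with $\delta$. Then $P^\delta\ge P$. Also $G_2^\delta\to G_2$ uniformly on the cube, because a measure with a density is continuous under Hausdorff convergence of convex bodies.

Let $s_w$ and $s_a>0$ be the support functions of $\widehat K^\delta(w)$ and $W_a^\delta$. The map $n\mapsto\nabla s_w(n)$ parametrizes the boundary of $\widehat K^\delta(w)$ by the Euclidean unit sphere. Its area element is $J_w(n)=\det(\nabla^2s_w(n)|_{n^\perp})$, read as $1$ if $d=1$. When $w_a$ grows, this boundary moves with normal velocity $s_a(n)$. Therefore
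\begin{equation}
\label{eq:variation}
\partial_aP^\delta(w)=\int_{\|n\|_2=1}s_a(n)\,f(\nabla s_w(n))\,J_w(n)\,dn>0,
\end{equation}
and likewise for $\tilde P^\delta$ with $\tilde f$ and for $-G_2^\delta$ with $\bar f$. In particular, these functions are twice continuously differentiable near the cube.

Put $\beta'=6LD/5$. Increasing $w_a$ by $s$ does not decrease $J_w$, and it moves $\nabla s_w$ by at most $s(D+\delta)$. So $|\partial_aG_2^\delta|$ and $\partial_a\tilde P^\delta$ are each multiplied by at least $e^{-\beta's}$. For the first, this gives $\partial_{aa}G_2^\delta\le\beta'|\partial_aG_2^\delta|$. For the second, it gives
\[
1\ge\int_0^\infty\partial_a\tilde P^\delta(w+se_a)\,ds\ge\partial_a\tilde P^\delta(w)/\beta' .
\]
Thus $\partial_a\tilde P^\delta\le\beta'$. Since $f\le2\tilde f$, formula \eqref{eq:variation} also gives $\partial_aP^\delta\le2\beta'$.

By log-concavity, the matrix
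\[
M=-P^\delta\nabla^2\log P^\delta-\eta\tilde P^\delta\nabla^2\log\tilde P^\delta
=\nabla^2G_2^\delta+\frac{\nabla P^\delta(\nabla P^\delta)^\top}{P^\delta}+\eta\frac{\nabla\tilde P^\delta(\nabla\tilde P^\delta)^\top}{\tilde P^\delta}
\]
is positive semidefinite, and it dominates $\nabla^2G_2^\delta$. Wherever $P^\delta\ge1/2$, we have $\tilde P^\delta\ge1/4$, and so
\[
M_{aa}\le\beta'|\partial_aG_2^\delta|+4\beta'\partial_aP^\delta+4\beta'\eta\,\partial_a\tilde P^\delta=6LD\,|\partial_aG_2^\delta| .
\]
Hence \eqref{eq:selfbound} holds for $G_2^\delta$, with $\beta=6LD$, at every $w$ with $P^\delta(w)\ge1/2$.

\subsection{Size of the Surcharge}
\label{sec:surcharge}

We now prove Proposition~\ref{prop:round}. Derating whole generators would cost an amount proportional to $N$. We therefore split each plan into a fixed reference injection, whose total is preserved exactly, and the flexibility around it. Only the flexibility is derated. The derated fraction is of order $LD$, and doing without all flexibility costs of order $(V+U)\rho$. In the product, the scale of the errors cancels.

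\paragraph{Reference injections.}
Discard all plans with $x_a=0$. Set
\[
\beta=6LD,\qquad\theta=\min\{1,24LD\},\qquad x^\circ=(1-\theta)x,\qquad t=\tau(x).
\]
Let $(q_a^0)$ be an optimal dispatch in \eqref{eq:primal} for $y=m$. By (F2), $m\in K(x)+tB$, so there are $r_a\in Q_a$ with $m\in Q_0+\sum_ax_ar_a+tB$. In \eqref{eq:Phi} and \eqref{eq:P}, take
\begin{align*}
g_a(\nu)&=h_a(\nu)-\nu\cdot q_a^0+c_a(q_a^0),&
h(\nu)&=h_0(\nu)+\sum_ax_a\big(\nu\cdot q_a^0-c_a(q_a^0)\big),\\
W_a&=Q_a-r_a,&
K_0&=Q_0+\sum_ax_ar_a+(t+\theta\rho)B .
\end{align*}
These satisfy the hypotheses of Sections~\ref{sec:energy} and~\ref{sec:reliability}. If $z\in X$ satisfies the $2d+1$ equations
\begin{equation}
\label{eq:linear}
\sum_a(z_a-x_a)\big(q_a^0,\;c_a(q_a^0),\;r_a\big)=0,
\end{equation}
then $\Phi(y;z)=F(y;z)$ and $\widehat K(z)=K(z)+(t+\theta\rho)B$.

Write $G_1=E+\eta\tilde E$, where $E$ and $\tilde E$ are the integrals of $\Phi$ against $f$ and $\tilde f$. The convex functions $\tilde E$ and $-\log\tilde P$ have subgradients at $x$, because all $x_a$ are positive. We also require $z-x$ to be orthogonal to one subgradient of each. This ensures that
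\begin{equation}
\label{eq:tangent}
\tilde E(z)\ge\tilde E(x),\qquad\tilde P(z)\le\tilde P(x).
\end{equation}
Altogether there are $r=2d+3$ linear equations.

\paragraph{Effect of derating.}
The function $\Phi(\cdot\,;0)$ is the dispatch cost with every generator held at its injections $q_a^0$, so $\Phi(m;0)=\Phi(m;x)$. Both functions are $V$-Lipschitz in $y$, and hence $\Phi(y;0)-\Phi(y;x)\le2V\|y-m\|$. By convexity,
\begin{equation}
\label{eq:d1}
G_1(x^\circ)\le G_1(x)+\theta\big(G_1(0)-G_1(x)\big)\le G_1(x)+2(1+\eta)\theta V\rho .
\end{equation}
Next, the choice of the $r_a$ gives $\widehat K(x^\circ)\supseteq(1-\theta)(K(x)+tB)+\theta(m+\rho B)$. By (F1), and since $\log\frac{1-\epsilon/2}{1-\epsilon}\ge\epsilon/2$,
\begin{equation}
\label{eq:d2}
P(x^\circ)\ge(1-\epsilon)^{1-\theta}(1-\epsilon/2)^\theta\ge(1-\epsilon)(1+\theta\epsilon/2)\ge1-\epsilon+\tfrac38\theta\epsilon .
\end{equation}
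Finally, $\widehat K(x^\circ)\supseteq(1-\theta)\widehat K(x)+\theta m$. Log-concavity and (F3) give $\tilde f((1-\theta)y+\theta m)\ge e^{-d\theta}\tilde f(y)$. A change of variables then yields
\begin{equation}
\label{eq:d3}
\tilde P(x^\circ)\ge(1-\theta)^de^{-d\theta}\tilde P(x)\ge\tilde P(x)-2d\theta .
\end{equation}

\paragraph{Rounding.}
If $G_2^\delta(w)\le G_2^\delta(x^\circ)$, then $P^\delta(w)\ge P(x^\circ)-\eta\ge1/2$ by \eqref{eq:d2}. So Lemma~\ref{lem:round} applies to $G_1^\delta$, $G_2^\delta$, and our $r$ equations. Let $\delta\to0$ along a subsequence on which the resulting points converge. The limit $z\in X$ satisfies the equations, has at most $4d+10$ fractional generators, and obeys $G_j(z)\le G_j(x^\circ)$ for $j=1,2$.

From \eqref{eq:tangent} and \eqref{eq:d1}, with $\eta\le1/24$ and $\theta\le24LD$, we get
\[
\E F(\xi;z)=E(z)\le E(x)+2(1+\eta)\theta V\rho\le\E F(\xi;x)+50\kappa VD .
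\]
From \eqref{eq:tangent}, \eqref{eq:d2}, and \eqref{eq:d3}, with $2d\eta\le\epsilon/3$, we get
\[
P(z)\ge P(x^\circ)-\eta\big(\tilde P(x)-\tilde P(x^\circ)\big)\ge1-\epsilon+\tfrac38\theta\epsilon-\tfrac13\theta\epsilon\ge1-\epsilon .
\]
Thus $\tau(z)\le t+\theta\rho\le\tau(x)+24\kappa D$, and so $Z(z)\le Z(x)+50\kappa\Delta$.

It remains to give each fractional generator any one of its remaining plans. In any dispatch, this moves the generator's total injection by at most $D$ and raises its cost by at most $\overline C$. So $F$ rises by at most $\overline C+VD$, and $\tau$ by at most $D$. At most $4d+10$ such steps are needed, and each adds at most $\Delta$ to $Z$. This proves Proposition~\ref{prop:round}. \qed

\begin{remark}
\label{rem:nologconcave}
If $U=0$ and $\eta=0$, only $G_1$ is needed, and log-concavity is not used. Proposition~\ref{prop:round} then holds for any positive continuously differentiable density with finite mean and $\|\nabla\log f\|_*\le L$, with $\kappa=L\,\E\|\xi-m\|$.
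\end{remark}

\section{Case Study}
\label{sec:case}

This section examines which parts of the bound are necessary. We take $U=0$ and the norm $\|\cdot\|_1$.

The term in $d$ is already needed for small errors. Take $d$ periods, no network, and $\Pi=[-V,V]^d$. In each period let one generator produce either $0$ or $1$ at no cost, and let the net load be $1/2$ plus an independent logistic error. As the errors shrink, the gap tends to $d\Delta/2$. For fixed $\epsilon$, the upper bound is $O(d)\Delta$ by Appendix~\ref{sec:assumptions}.

The next family shows that some assumption on the distribution is needed, even with one period and identical marginal costs. The proof uses a volume argument from discrepancy theory \citep{lovasz1986}.

\begin{proposition}
\label{prop:scenario}
For all integers $k\ge1$ and $\ell\ge2$, there is a one-period DC market with $k$ monitored lines, $N=\ell^k$ generators, $\Delta\le9$, and finitely many scenarios, in which
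\[
Z^*-Z^c\ge\frac{N^{1/2-3/k}}{400k^2}.
\]
\end{proposition}

\begin{proof}
Index the generators by $\alpha\in\mathcal G=\{0,\dots,\ell-1\}^k$. Put $J=k\ell^2$, $v_\alpha=(1,\alpha/(k\ell))$, $\Pi=[-3,3]^{k+1}$, $Q_0=\{0\}\times[-1,1]^k$, and $c_0=0$. A scenario is a pair $(\gamma,j)$. The index $\gamma$ is uniform on $\mathcal G$. Independently, $j=0$ with probability $1/2$, and otherwise $j$ is uniform on $\{1,\dots,J-1\}$. Associate with the scenario the price
\[
\nu=\big(2-(j-\tfrac12)/J,\ \gamma/\ell\big),\qquad\text{so that}\qquad
\nu\cdot v_\alpha-2=(\alpha\cdot\gamma-j+\tfrac12)/J .
\]
When on, generator $\alpha$ injects $pv_\alpha$ with $0\le p\le1$, at cost $S_\alpha+2p$, where $S_\alpha=\E(\nu\cdot v_\alpha-2)_+\le1$. Thus $\E h_\alpha(\nu)=0$. For $x\in[0,1]^{\mathcal G}$, to be chosen below, let the net load be
\[
\xi=(0,1,\dots,1)+\sum_\alpha x_\alpha v_\alpha\one\{\alpha\cdot\gamma\ge j\}.
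\]
Committing the fractions $x_\alpha$ and running the generators with $\alpha\cdot\gamma\ge j$ at capacity shows that $Z^c\le\E(\nu\cdot\xi-h_0(\nu))$.

Fix $u\in\{0,1\}^{\mathcal G}$ and put $Y_{\gamma j}=\sum_\alpha(x_\alpha-u_\alpha)\one\{\alpha\cdot\gamma\ge j\}$. When the first coordinate of $\nu$ moves by at most $1/(2J)$, the objective in \eqref{eq:dual} is affine with slope $Y_{\gamma j}$. Moving it in the favorable direction gives
\[
Z(u)-Z^c\ge\E|Y_{\gamma j}|/(2J).
\]

Let $\cas=\cos+\sin$ and $H_{\gamma\alpha}=\cas(2\pi\alpha\cdot\gamma/\ell)$. Orthogonality of characters gives $HH^\top=NI$. Since $0\le\alpha\cdot\gamma<J$, telescoping gives $(H(x-u))_\gamma=\sum_jb_jY_{\gamma j}$, where $b_0=1$ and $|b_j|\le9/\ell$ for $j\ge1$. Each $|b_j|$ is at most $18k\ell$ times the probability of $j$. Hence
\[
Z(u)-Z^c\ge\frac{\|H(x-u)\|_1}{36k^2\ell^3N}.
\]
The set $\{z:\|Hz\|_1\le N^{3/2}/(4e)\}$ has volume $(N/2e)^N/N!<2^{-N}$. Its translates by the $2^N$ commitments cannot cover the unit cube. For an uncovered $x$, the gap exceeds $\sqrt N/(144e\,k^2\ell^3)$, and $144e<400$.

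To realize the vectors $v_\alpha$ in a DC network, join $k$ hubs to a reference bus by monitored lines of unit susceptance. Join the bus of generator $\alpha$ to hub $l$ with susceptance $\delta\alpha_l/(k\ell)$, and to the reference bus so that its susceptances sum to $\delta$. As $\delta\to0$, its shift factors tend to $\alpha/(k\ell)$, and net loads at the hubs and the reference bus produce any vector $\xi$. The gap is continuous in these data, so a small $\delta>0$ suffices.
\end{proof}

With seven monitored lines, the gap of a scenario model can therefore grow without bound. The example also shows that, in the setting of Remark~\ref{rem:nologconcave}, $\kappa$ cannot be replaced by a smaller fixed power of $\kappa$, even with a constant depending on $d$. Indeed, let $g$ be the bound in Proposition~\ref{prop:scenario}, and add independent logistic errors of scale $g/(20d)$ to the coordinates of $\xi$. Every value of $Z$ changes by less than $g/4$, so the gap remains at least $g/2$. For fixed $k$ we have $\kappa=O(N/g)=O(N^{1/2+3/k})$, and $k$ can be arbitrarily large.

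\section{A Look at Real-Time Marginal Prices}
\label{sec:lmp}

Theorem~\ref{thm:main} covers forecast errors of every magnitude. When the errors are large compared with one unit, a simpler scheme is available, although its prices depend on the outcome.

Let $U=0$ and let $u^*$ solve \eqref{eq:CCO}. The convex function $F(\cdot\,;u^*)$ is differentiable almost everywhere. Its gradient $\nu^*(y)$ is then the unique maximizer in \eqref{eq:dual}, that is, the usual real-time marginal price with the commitment held fixed. We say that {\em prices are non-negative} if $\nu\cdot q\ge0$ for all $\nu\in\Pi$, $a\in\A$, and $q\in Q_a$. This is the case when generators only inject power and their buses have a price floor of zero.

\begin{theorem}
\label{thm:lmp}
Suppose that Assumption~\ref{as:main} holds, $U=0$, and prices are non-negative. Put $\mu=LD/(e^{LD}-1)$.
\begin{enumerate}[label=(\roman*)]
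\item A generator with plan $a$ in $u^*$ and optimal dispatch $q_a(\xi)$ has
\[
\E\big(\nu^*(\xi)\cdot q_a(\xi)\big)\ge\mu\,\E c_a(q_a(\xi))-\eta VD .
\]
\item If $\eta=0$, settling all injections and the net load at the price $\nu^*(\xi)/\mu$, with no other payment, recovers every participant's costs in expectation and is revenue adequate almost surely.
\item For all $L$ and $D$, statement (ii) fails if $\mu$ is replaced by a larger number.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $S_a=\min c_a$ and $g=h_a+S_a$. Since prices are non-negative, $0\le g\le VD$ on $\Pi$. Use \eqref{eq:Phi} with this single function $g$, and with $h$ equal to the sum of the profit functions of all other participants under $u^*$. Then $\Phi(y;0)$ is the dispatch cost with the generator off, and
\[
\Phi(y;1)=F(y;u^*)-S_a\le\Phi(y;0).
\]
Turning the generator off cannot lower the expected cost, and $\bar f\ge f$. Hence $G_1(0)-G_1(1)\ge S_a$. On the other hand, \eqref{eq:stable} gives
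\[
G_1^\delta(0)-G_1^\delta(1)\le|(G_1^\delta)'(1)|\int_0^1e^{LD(1-s)}\,ds=|(G_1^\delta)'(1)|/\mu .
\]
As $\delta\to0$, the smoothed maximizers converge to $\nu^*(y)$ wherever the latter is unique. By the first equality in \eqref{eq:change} and bounded convergence, $\int g(\nu^*(y))\bar f(y)\,dy\ge\mu S_a$. Therefore
\[
\E h_a(\nu^*(\xi))\ge-(1-\mu)S_a-\eta VD .
\]
An optimal dispatch maximizes profit at the price $\nu^*$, so the left side is expected revenue minus expected cost. Since $S_a\le\E c_a(q_a(\xi))$, part (i) follows.

(ii) Generators recover their costs by (i). Participant $0$ has $\nu^*\cdot q_0\ge c_0(q_0)\ge0$, and $\mu<1$. The optimal imbalance $e$ satisfies $\nu^*\cdot e=\psi(e)\ge0$. So the administrator's profit is $(1/\mu-1)\psi(e)\ge0$.

(iii) Take $d=1$, $\Pi=[0,V]$, $Q_0=\{0\}$, and one generator with $Q_a=[0,D]$ and a constant cost. Choose a continuously differentiable log-concave $f$ with $|f'|\le Lf$ that is proportional to $e^{-Ly}$ for $y\ge0$, and put $p=\P(\xi>0)$. Committing the generator saves $Vp(1-e^{-LD})/L$ in expected imbalance cost, so it is efficient whenever its cost is below this amount. Its expected revenue at marginal prices is $VDpe^{-LD}$. The ratio of this revenue to the saving is $\mu$.
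\end{proof}

For example, take one bus and one period, units of at most 100~MW, and a logistic forecast error with standard deviation 2{,}000~MW. Then $LD\approx0.091$. A uniform markup of $4.7\%$ recovers in expectation the costs of every efficiently committed unit, whatever the offers are. For normal errors, $\eta$ in part (i) can be made arbitrarily small while $L$ grows only like $\sqrt{\log(1/\eta)}$; see Appendix~\ref{sec:assumptions}.

\section{Final Remarks}
\label{sec:final}

Counting constraints suggests that uncertainty should make commitment decisions much harder to price, and Section~\ref{sec:case} confirms this for unfavorable scenario models. Theorem~\ref{thm:main} shows that smooth, nondegenerate, log-concave errors behave differently. Their effect on the bound depends on their shape and not on their size. If the load grows in proportion to $N$ while $d$, $\Delta$, and $\kappa$ stay bounded, the surcharge per unit of load is $O(1/N)$, as in a deterministic market. This adds a mathematical reason to the governance reasons that \citet{shi2021} give for describing uncertainty by a distribution.

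The results have several limits. The constants in Theorem~\ref{thm:main} are not optimized, and the bound is informative only when generators greatly outnumber the coupling constraints. For normal errors it also depends on the conditioning of the covariance. We prove that the prices exist but give no algorithm for computing them, and we take offers as given. VRES output is settled together with load, so we do not address how the charge $\Lambda+\zeta$ is divided between them, nor spill limits that depend on the realized output. Finally, all uncertainty is resolved before dispatch. Whether a bound independent of scale holds when it is revealed period by period remains open.

\begin{appendices}

\section{About Assumptions}
\label{sec:assumptions}

This appendix proves the claims in Remark~\ref{rem:examples}.

\paragraph{Normal errors.}
First let $f$ be the standard normal density, use the Euclidean norm, and write $r=\|y\|_2$. Fix $0<\eta\le\epsilon/(6d)$, and put $b=\sqrt{2\log(2/\eta)}>1$ and $r_0=\sqrt d+b$. Define
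\[
\tilde f(y)=c^{-1}f(y)\exp\big((r-r_0)_+^2/2\big),
\]
where $c$ is the normalizing constant. The radial derivative of $-\log\tilde f$ is $\min\{r,r_0\}$. So $\tilde f$ is continuously differentiable and log-concave, has mean zero, and satisfies $\|\nabla\log\tilde f\|_2\le r_0$. The Gaussian concentration inequality $\P(\|\xi\|_2>\sqrt d+s)\le e^{-s^2/2}$ gives
\[
c=1+\int_0^\infty se^{s^2/2}\,\P(\|\xi\|_2>r_0+s)\,ds\le1+\int_0^\infty se^{-bs}\,ds\le2,
\]
and hence $\tilde f\ge f/2$.

For $r\le2r_0$, we have $\|\nabla f\|_2=rf\le2r_0f$. For $r>2r_0$, the function $re^{-(r-r_0)^2/2}$ is decreasing, so
\[
rf\le2re^{-(r-r_0)^2/2}\tilde f\le4r_0e^{-r_0^2/2}\tilde f\le2r_0\eta\tilde f .
\]
Thus $\|\nabla\bar f\|_2\le3r_0\bar f$, and we may take $L=3r_0$.

Under $f$, both the mean and the $(1-\epsilon/2)$-quantile of $r$ are at most $r_0$. Integration by parts gives $\int r\min\{r,r_0\}\tilde f=d$, so $\int r\tilde f\le r_0+d/r_0\le2r_0$. We may therefore take $\rho=2r_0$.

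For $\mathcal N(m,\Sigma)$ and a general norm, apply the map $y\mapsto m+\Sigma^{1/2}y$. It multiplies $\rho$ by at most the numerator of $\chi$ and divides $L$ by at least its denominator. With $\eta=\epsilon/(6d)$, we obtain
\[
\kappa\le6\chi r_0^2\le12\chi\big(d+2\log(12d/\epsilon)\big).
\]

\paragraph{Errors with exponential tails.}
The logistic density is smooth and log-concave with a bounded logarithmic derivative. So is the hyperbolic density, proportional to $\exp(-a\sqrt{1+y^2}+by)$ with $|b|<a$, which is asymmetric for $b\ne0$. Products of such densities, and their invertible affine images, satisfy Assumption~\ref{as:main} with $\tilde f=f$ and $\eta=0$.

For independent standard logistic errors and the norm $\|\cdot\|_1$, we have $L=1$. Each coordinate has density at most $e^{-|y|}$, so $\E\exp(\|\xi-m\|_1/2)\le4^d$. The inequalities of Jensen and Markov then give $\kappa\le3d+2\log(2/\epsilon)$, and this bound holds at every common scale of the errors.

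\end{appendices}
\end{document}
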